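# How Far Can Non-linear Cuts Go? Tight Cut Complexity of Soft Poly-Level Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated poly-level learning replaces a soft lower-level constraint by finitely many cuts. The recently proposed $L$-cuts are non-linear but decomposable: each is a sum of functions of single levels. We determine how much any decomposable cuts can achieve. Suppose that, on a bounded domain, the last variable must lie within distance $\rho\le1$ of a response map with a bounded, Lipschitz Jacobian. Let $m$ be the dimension of that variable, and let $k$ and $d$ be the total and the largest dimension of the upper levels. For fixed dimensions, the worst-case number of decomposable cuts needed for a relaxation with error $\delta\le 1$ is

$$\Theta\Big(\delta^{-(k-d)/2}\min\big\{\delta^{-d/2},\,(1+\rho/\delta)^{(m-1)/2}\big\}\Big).$$

We also find the order of the number of $L$-cuts on every instance, for a fixed $L$ valid for the whole class. With $n$ levels of dimension $d$ and a fixed $\rho>0$, arbitrary non-linearity within levels lowers the exponent of $1/\delta$ from $(nd-1)/2$ to $(nd-d-1)/2$, and no further in the worst case. Further bounds treat accuracy in volume and cuts that couple several levels. An explicit example shows that, with too few valid decomposable cuts, Pareto stationarity for the relaxed problem does not imply approximate feasibility.

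**Index Terms.** Multi-level Optimization, Cutting Plane Method, Soft Constraint, Lower Bound.

## I. Introduction

Hyperparameter tuning, architecture search and adversarial training all place one optimization problem inside another. Combining such tasks gives a problem with $n$ levels:

$$
\begin{array}{l}
\min\ f_1(x_1,\dots,x_n)\\
\ \text{s.t. } x_2=\arg\min_{x_2'} f_2(x_1,x_2',\dots,x_n)\\
\qquad\qquad\ddots\\
\qquad\text{s.t. } x_n=\arg\min_{x_n'} f_n(x_1,x_2',\dots,x_n'),
\end{array}
\tag{1}
$$

where $x_r\in\mathbb R^{d_r}$. Jiao, Yang and Huang [1] call (1) poly-level learning (PLL) when $n\ge4$. They study a federated version with $M$ workers whose upper-level objectives may conflict.

Their method, FPLL, makes each lower level a **soft constraint**: its variable need only be close to the optimal response. This constraint is then replaced by concave quadratic inequalities, called $L$-cuts. It is proved in [1] that $L$-cuts give a relaxation and separate infeasible points. It is also proved that an $\epsilon$-Pareto stationary point of the penalized relaxed problem is reached in $O(1/\epsilon)$ iterations. The number of cuts is a tuning parameter, and the accuracy it buys is not quantified.

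One of the two questions behind [1] is whether non-linear cuts approximate better than linear ones. The cuts used there have the format $\sum_i(a_iz_i^2+b_iz_i)\le c$, where $z$ collects all variables. They keep the feature that makes cuts convenient in distributed optimization, since they split into one term per level. This suggests the following key question: *If the term for each level may be an arbitrary non-linear function, how many cuts does an accurate relaxation need?*

We answer it up to constant factors for smooth response maps in fixed dimensions. Our contributions are as follows.

**1)** We determine the worst-case number of decomposable cuts, jointly in the tolerance and the error, for every depth and all level dimensions (Theorem 1). Both the optimal cuts and the hard instances are explicit.

**2)** We determine the number of $L$-cuts on every instance, for a fixed $L$ valid for the whole class (Theorem 2). When the tolerance is at most of the order of the error, other cuts of the same format need only the square root of that number.

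**3)** We prove a lower bound for removing most of the infeasible volume near the boundary (Theorem 3). For errors well below the tolerance, it matches Theorem 1 up to a logarithm if some upper level is at least as large as the last. We also bound the power of cuts that couple $t$ levels (Theorem 4). That bound is tight up to a logarithm if the last level is scalar or the tolerance is at most of the order of the error.

**4)** We give one analytic instance with explicit constants, and use it to limit what Pareto stationarity of a relaxed problem can certify (Theorem 5).

The results hold for all $n\ge2$. They concern relaxations in the original variables, and are not oracle lower bounds for arbitrary algorithms.

## II. Related Work

### A. Cutting Plane Method

Linear cuts were used for distributed bilevel and trilevel problems in [2], [3], before the $L$-cuts of [1]. Concave quadratic minorants appear earlier in global optimization [4] and in outer approximation for weakly convex constraints [5].

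### B. Approximation by Simple Functions

The exponent $(D-1)/2$ for approximating a convex body in $\mathbb R^D$ by a polytope is classical [6], [7]. Covering formulas for gradient cuts of convex quadratics are given in [8].

The closest earlier result is due to Gaubert, McEneaney and Qu [9]. They consider a $C^2$ function of $D$ variables, approximated from below by quadratics with one prescribed, sufficiently negative Hessian. They show that order $\delta^{-D/2}$ quadratics are needed for error $\delta$. Theorem 2 is an analogue for soft constraints. The lower bounds of Theorem 1 and Theorems 3–5 allow infinite-dimensional families of cuts with no prescribed Hessian.

Maxima of additively separable functions are used for optimal control in [10], and separable estimators are developed in [11]. We know of no earlier matching bounds for separable cuts of a soft constraint. Our upper bound applies semiconvex duality [12] to only some of the variables.

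### C. Lower Bound Techniques

Our exchange argument is a fooling-set argument [13]. It is related to Jeroslow's bound for parity [14], to hiding sets [15], and to trades in weighted voting [16].

Counting sign patterns to bound approximation rates goes back to Warren [17]; see [18] for an application to low-rank approximation. The shear in Appendix D is a form of Minty's parametrization of monotone sets [19].

## III. Decomposable Relaxations for Soft Poly-level Learning

**Overview.** Section III-A defines the quantity to be bounded. Section III-B constructs the cuts that turn out to be optimal.

### A. Soft Constraints and Cuts

Write $x=(x_1,\dots,x_{n-1})$, $y=x_n$ and $z=(x,y)$. Put

$$s=n-1,\qquad k=\sum_{r\le s}d_r,\qquad d=\max_{r\le s}d_r,\qquad m=d_n .$$

The last-level residual in [1] has the form $g(z)=\|y-\varphi(x)\|^2$. Here $\varphi(x)$ is the exact response, or the result of finitely many gradient steps from a fixed starting point. The soft constraint is $g\le\varepsilon_n$, and we set $\rho=\sqrt{\varepsilon_n}$.

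We work on $\Omega=X\times Y$, where $X=\{\|x\|\le1\}$ and $Y=\{\|y\|\le4\}$.

**Assumption 1 (Smoothness).** For all $x,x'\in X$,

$$\|\varphi(x)\|\le1,\qquad \|D\varphi(x)\|\le1,\qquad \|D\varphi(x)-D\varphi(x')\|\le\|x-x'\|,$$

with operator norms for Jacobians.

Every such $\varphi$ is the response of the strongly convex last-level objective $\frac12\|y-\varphi(x)\|^2$. One gradient step of size one computes it exactly.

Let $S_\rho=\{z\in\Omega:\|y-\varphi(x)\|\le\rho\}$. Throughout, $0\le\rho\le1$ and $0<\delta\le1$.

**Definition 1 (Accurate Relaxation).** A *cut* is a function $h:\Omega\to\mathbb R$. It is *valid* if $h\le0$ on $S_\rho$, and it *excludes* $z$ if $h(z)>0$. A family of cuts is a *$\delta$-accurate relaxation* if

$$S_\rho\subseteq\{z\in\Omega: h(z)\le0\text{ for every }h\text{ in the family}\}\subseteq S_{\rho+\delta}.$$

**Definition 2 (Cut Complexity).** A cut has *order $t$* if it is a sum of Borel functions, each depending on at most $t$ of the blocks $x_1,\dots,x_n$. Cuts of order one are *decomposable*. We write $\mathcal K_t(\rho,\delta)$ for the least $K$ such that every $\varphi$ satisfying Assumption 1 has a $\delta$-accurate relaxation by at most $K$ cuts of order $t$.

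Linear cuts are decomposable. So is the $L$-cut of [1] generated at $z_0\in\Omega$:

$$h(z)=g(z_0)+\nabla g(z_0)^\top(z-z_0)-\tfrac L2\|z-z_0\|^2-\rho^2. \tag{2}$$

Our bounds involve two resolutions, one for upper variables and one for directions:

$$N=\delta^{-1/2},\qquad U=(1+\rho/\delta)^{1/2}\le\sqrt2\,N .$$

Constants in $O,\Theta,\lesssim,\asymp$ depend only on $n$ and $d_1,\dots,d_n$, and on $L$ in Theorem 2. They never depend on $\rho$, $\delta$ or $\varphi$.

### B. Envelope Cuts

Fix a set $T\subseteq[s]$ of upper levels. Write $x=(x_T,w)$, where $w$ collects the other upper blocks and has dimension $k_T$. For a unit vector $u\in\mathbb R^m$ and a slope $p\in\mathbb R^{k_T}$, define

$$
\begin{aligned}
V_{u,p}(x_T)&=\max_{w:\,(x_T,w)\in X}\big[u^\top\varphi(x_T,w)-\|w\|^2-p^\top w\big],\\
h_{u,p}(z)&=u^\top y-V_{u,p}(x_T)-\|w\|^2-p^\top w-\rho .
\end{aligned}
\tag{3}
$$

A second family treats all directions at once:

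$$
\begin{aligned}
\widetilde V_{p}(x_T,y)&=\min_{w:\,(x_T,w)\in X}\big[\|y-\varphi(x_T,w)\|+\|w\|^2+p^\top w\big],\\
\widetilde h_{p}(z)&=\widetilde V_{p}(x_T,y)-\|w\|^2-p^\top w-\rho .
\end{aligned}
\tag{4}
$$

Both envelopes are semicontinuous, hence Borel. The cuts (3) have order $\max\{|T|,1\}$, and the cuts (4) have order $|T|+1$.

*Discussion.* Blocks placed inside an envelope do not have to be discretized. For $T=\emptyset$, the envelope in (3) is a constant, so the cut has exactly the format used in [1].

## IV. Theoretical Analyses

**Proposition 1.** Under Assumption 1, for every $T\subseteq[s]$ there is a $\delta$-accurate relaxation by at most $2(7N)^{k_T}(6U)^{m-1}$ cuts of the form (3). There is also one by at most $(7N)^{k_T}$ cuts of the form (4).

*Proof:* See Appendix A.

**Theorem 1 (Decomposable Cut Complexity).** For all $0\le\rho\le1$ and $0<\delta\le1$,

$$\mathcal K_1(\rho,\delta)=\Theta\big(N^{k-d}\min\{N^d,\,U^{m-1}\}\big).$$

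*Proof:* See Appendix B.

*Discussion.* For fixed $\rho>0$ this is $\Theta(\delta^{-\omega/2})$, with constants that now depend on $\rho$, where

$$\omega=k+m-1-\max\{d_1,\dots,d_{n-1},\,m-1\}. \tag{5}$$

The surface $\|y-\varphi(x)\|=\rho$ is parametrized by the upper blocks and a direction in $\mathbb R^m$. These factors have dimensions $d_1,\dots,d_{n-1},m-1$. In the worst case, optimal decomposable cuts avoid discretizing the largest factor and pay in full for all the others.

**Theorem 2 ($L$-cut Complexity).** Fix $L\ge14$, which is a valid smoothness constant for $g$ on $\Omega$ under Assumption 1. For every $\varphi$ satisfying that assumption, the least number of cuts (2) in a $\delta$-accurate relaxation is

$$\Theta\big((\rho+\delta)^{-k/2}N^kU^{m-1}\big).$$

*Proof:* See Appendix C.

*Discussion.* By Proposition 1 with $T=\emptyset$, the factor $(\rho+\delta)^{-k/2}$ can be removed without changing the format of the cuts. For $\rho=O(\delta)$, this reduces $\delta^{-k}$ cuts to $\delta^{-k/2}$. Theorem 2 also covers affine $\varphi$. In that case $O(U^{m-1})$ linear cuts $u^\top(y-\varphi(x))\le\rho$ suffice, so $L$-cuts can be far worse than linear cuts.

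The lower bound in Theorem 1 uses finitely many test points. The next result shows that a similar obstruction occupies a fixed fraction of the nearby volume.

**Theorem 3 (Accuracy in Volume).** There are $c,\delta_0>0$, depending only on the dimensions, with the following property. If $\delta\le\delta_0$ and $20\delta\le\rho\le1$, then for some $\varphi$ satisfying Assumption 1, any family of at most

$$c\,N^{k-d}\,U^{\min\{m,d\}-1}/\log(1/\delta)$$

valid decomposable cuts fails to exclude at least a fraction $c$ of the volume of $S_{\rho+2\delta}\setminus S_{\rho+\delta}$.

*Proof:* See Appendix D.

For $0\le t\le s$, let $\kappa_t$ be $k$ minus the sum of the $t$ largest of $d_1,\dots,d_s$.

**Theorem 4 (Coupling Several Levels).** Let $1\le t\le s$, $0\le\rho\le1$ and $\delta\le\delta_0$. Then

$$\frac{N^{\kappa_t}}{\log(1/\delta)}\ \lesssim\ \mathcal K_t(\rho,\delta)\ \lesssim\ \min\{N^{\kappa_t}U^{m-1},\,N^{\kappa_{t-1}}\}.$$

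Moreover, if cuts of any order are chosen from a list of $2^b$ functions that does not depend on $\varphi$, then some $\varphi$ satisfying Assumption 1 needs $\gtrsim N^k/b$ cuts.

*Proof:* See Appendix D.

*Discussion.* If $m=1$ or $\rho=O(\delta)$, the bounds on $\mathcal K_t$ agree up to the logarithm. Each additional order then removes exactly one more upper level from the exponent. The last statement shows the price of these savings: a relaxation with fewer cuts needs longer messages per cut. Table I collects the exponents.

**TABLE I.** Exponent of $1/\delta$ in the number of cuts, under Assumption 1.

| Cuts | Fixed $\rho>0$ | $\rho=0$ | Type of bound |
|---|---|---|---|
| $L$-cuts, fixed $L\ge14$ | $(k+m-1)/2$ | $k$ | tight, every instance |
| Cuts (3) with $T=\emptyset$ | $(k+m-1)/2$ | $k/2$ | upper bound |
| **All decomposable cuts** | $\omega/2$ | $(k-d)/2$ | tight, worst case |
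| Order $t\le n-1$ | between $\kappa_t/2$ and $\min\{\kappa_t+m-1,\kappa_{t-1}\}/2$ | $\kappa_t/2$ | worst case, up to a logarithm |

## V. An Explicit Example

Pad each upper block with zeros to length $d$, and put

$$\sigma(x)=\frac1{2\sqrt s}\sum_{r\le s}x_r\in\mathbb R^d. \tag{6}$$

Then $\|\sigma(x)\|\le\|x\|/2$. Define

$$\varphi(x)=\tfrac12\Big(\sqrt{1-\|\sigma(x)\|^2},\ \sigma(x)\Big), \tag{7}$$

truncated or padded with zeros to length $m$.

Give every worker $j$ the objectives $f_{n,j}=\frac12\|y-\varphi(x)\|^2$ and $f_{i,j}=\frac12\|x_i\|^2$ for $1<i<n$. Set all tolerances to one. The intermediate soft constraints $\|x_i\|\le1$ hold throughout $\Omega$. Hence the soft feasible set of the whole hierarchy in $\Omega$ is $S_1$.

**Theorem 5 (Explicit Bounds and Pareto Stationarity).** The map (7) satisfies Assumption 1. For $\rho=1$ and $0<\delta\le1$, the following hold.

(a) The least number of decomposable cuts in a $\delta$-accurate relaxation lies between $(2048\,n\delta)^{-\omega/2}$ and $2(72/\delta)^{\omega/2}$.

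(b) For every $M\ge2$ there are upper-level objectives $f_{1,j}=\frac12\|z-a_j\|^2$, $j\in[M]$, with the following property. Take any family of fewer than

$$(2048\,n\delta)^{-\min\{\omega,\,M-2\}/2} \tag{8}$$

valid decomposable cuts $h_l$, and any penalties $\lambda_l\ge0$. Then the objectives

$$q_{1,j}=f_{1,j}+\sum_l\lambda_l\max\{h_l,0\}^2$$

have a Pareto optimal point in $\Omega$ with $\|y-\varphi(x)\|=1+2\delta$. If the cuts are differentiable, this point is exactly Pareto stationary: a convex combination of the gradients $\nabla q_{1,j}$ vanishes there.

*Proof:* See Appendix B.

*Discussion.* At $\delta=1/(8192\,n)$, part (a) already requires $2^\omega$ cuts. The functions $q_{1,j}$ are the objectives for which [1] proves stationarity. FPLL refines its cuts every $\tau$ iterations during the first $K_1$, so its final problem has at most $K_1/\tau$ cuts. If these cuts are valid, stationarity alone can certify $\delta$-feasibility on this example only when $K_1/\tau$ is at least (8). We do not claim that a particular run converges to the bad point.

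## VI. Conclusion and Future Work

For smooth responses in fixed dimensions, we have determined the worst-case number of decomposable cuts needed to relax a soft constraint, and the gap between $L$-cuts and this optimum. At a fixed positive tolerance, non-linearity within levels saves at most the dimension of one level.

Two gaps remain. For cuts of order $t\ge2$, the bounds do not match in general when $m>1$ and $\rho\gg\delta$. For accuracy in volume, they do not match when the last level is larger than every upper level. We also do not know whether the logarithms in Theorems 3 and 4 can always be removed.

## Appendix A. Detailed Proofs for Proposition 1

**Validity.** Evaluating the objective in (4) at the actual $w$ gives $\widetilde h_p(z)\le\|y-\varphi(x)\|-\rho$. Using $\|y-\varphi\|\ge u^\top(y-\varphi)$ inside the minimum gives $\widetilde V_p\ge u^\top y-V_{u,p}$. Thus, for every unit vector $u$,

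$$h_{u,p}(z)\le\widetilde h_p(z)\le\|y-\varphi(x)\|-\rho. \tag{9}$$

All these cuts are therefore valid.

**Choice of cuts.** Let $p$ range over a $(1/N)$-net of the ball of radius $3$ in $\mathbb R^{k_T}$. Let $u$ range over a $(1/U)$-net of the unit sphere in $\mathbb R^m$. The usual volume comparison gives such nets with at most

$$(1+6N)^{k_T}\le(7N)^{k_T}\quad\text{and}\quad 2m(1+2U)^{m-1}\le2(6U)^{m-1}$$

points, respectively.

**Accuracy.** Fix $z=(x_T,\bar w,y)\in\Omega$ such that $v=y-\varphi(x)$ has norm greater than $\rho+\delta$. Choose $u$ within $1/U$ of $v/\|v\|$. Then

$$u^\top v\ge\|v\|\Big(1-\frac1{2U^2}\Big)>\rho+\frac\delta2 .$$

The vector $D_w\varphi(x)^\top u-2\bar w$ has norm at most $3$. Choose $p$ within $1/N$ of it.

The function $H(w)=u^\top\varphi(x_T,w)-\|w\|^2-p^\top w$ is $1$-strongly concave on its convex domain, and $\|\nabla H(\bar w)\|^2\le\delta$. Hence $V_{u,p}(x_T)\le H(\bar w)+\delta/2$, and

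$$h_{u,p}(z)\ge u^\top v-\delta/2-\rho>0 .$$

By (9), $\widetilde h_p$ also excludes $z$. ∎

## Appendix B. Detailed Proofs for Theorems 1 and 5

### 1) Exchanging blocks

For $T\subseteq[s]$, let $x^T$ and $x'^T$ be the points obtained from $x$ and $x'$ by exchanging their blocks in $T$. If all four points below lie in $\Omega$, a decomposable cut satisfies

$$h(x,y)+h(x',y')=h(x^T,y)+h(x'^T,y'). \tag{10}$$

So if both points on the right lie in $S_\rho$, no valid decomposable cut excludes both points on the left.

Call a set *$\gamma$-separated* if its distinct points are at distance at least $\gamma$. By volume comparison, a ball of radius $R$ in dimension $j$ has a $\gamma$-separated subset with at least $\max\{1,(R/\gamma)^j\}$ points.

**Lemma 1.** Let $F\subseteq\{\|x\|\le1/2\}$ be $4\sqrt s\,\gamma$-separated. Suppose that each $x\in F$ has a point $y(x)\in Y$ such that

$$\|y(x)-\varphi(x'')\|\le\rho\quad\text{whenever }x''\in X\text{ and }\|\sigma(x'')-\sigma(x)\|\ge\gamma. \tag{11}$$

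Then a valid decomposable cut excludes at most one of the points $(x,y(x))$, $x\in F$.

*Proof:* Take distinct $x,x'\in F$, and let $\Delta_r=x_r'-x_r$, padded to length $d$. For a uniformly random $T\subseteq[s]$,

$$\mathbb E\Big\|\sum_{r\in T}\Delta_r\Big\|^2=\frac14\Big\|\sum_{r\le s}\Delta_r\Big\|^2+\frac14\sum_{r\le s}\|\Delta_r\|^2\ge\frac14\|x-x'\|^2 .$$

Hence some $T$ satisfies

$$\|\sigma(x^T)-\sigma(x)\|=\|\sigma(x'^T)-\sigma(x')\|\ge\frac{\|x-x'\|}{4\sqrt s}\ge\gamma .$$

Both $x^T$ and $x'^T$ have squared norm at most $1/2$, so they lie in $X$. By (11), the points $(x^T,y(x))$ and $(x'^T,y(x'))$ lie in $S_\rho$. Now apply (10). ∎

We will obtain (11) by placing the responses on a sphere and $y(x)$ on the opposite side, so that $\varphi(x)$ is a farthest response from $y(x)$.

Put $d_*=\min\{d,m-1\}$ and $d'=m-1-d_*$. For $\zeta\in\mathbb R^d$ and $\xi\in\mathbb R^{d'}$ of norm at most $1/2$, define the unit vector

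$$\nu(\zeta,\xi)=\Big(\sqrt{1-\|\zeta\|^2-\|\xi\|^2},\ \zeta,\ \xi\Big).$$

Let $P$ keep its first $m$ coordinates. Thus $P$ discards exactly the last $d-d_*$ coordinates of $\zeta$.

Let $W\subseteq\mathbb R^k$ be the subspace on which the last $d-d_*$ coordinates of $\sigma$ vanish. Since $\sigma$ is onto, $\dim W=k-d+d_*=\omega$.

For unit vectors $\nu,\nu'$ we will use the identity

$$\|b\nu+a\nu'\|^2=(a+b)^2-ab\|\nu-\nu'\|^2. \tag{12}$$

### 2) Proof of Theorem 5

The map (7) is $\frac12P\nu(\sigma(x),0)$. On $\|\zeta\|\le1/2$, the first two derivatives of $\nu(\cdot,0)$ have norms at most $(3/4)^{-1/2}$ and $(3/4)^{-3/2}$. Both numbers are less than $2$, so Assumption 1 holds.

For $x\in W\cap X$, put $y(x)=-(\frac12+2\delta)P\nu(\sigma(x),0)$. Here $P$ discards only zeros, so $\|y(x)-\varphi(x)\|=1+2\delta$. For any $x''\in X$, (12) and $\|P\|\le1$ give

$$\|y(x)-\varphi(x'')\|^2\le1+8\delta-\tfrac14\|\sigma(x'')-\sigma(x)\|^2 .$$

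Thus (11) holds with $\gamma=\sqrt{32\delta}$.

In any $j$-dimensional subspace of $W$, the ball of radius $1/2$ contains a $\sqrt{512\,s\delta}$-separated set $F$ with

$$|F|\ge(2048\,n\delta)^{-j/2}.$$

Taking $j=\omega$ and applying Lemma 1 proves the lower bound in (a).

For the upper bound, apply Proposition 1 with $U\le\sqrt2N$. If $m-1\le d$, use (3) with $T$ consisting of one largest upper level. Otherwise use (4) with $T=\emptyset$.

For (b), take $j=\min\{\omega,M-2\}$. All coordinates of $y(x)$ except the first are linear in $x$. The points $(x,y(x))$, $x\in F$, therefore lie in a subspace of dimension at most $j+1\le M-1$. Choose $a_1,\dots,a_M$ whose convex hull contains all of them.

By Lemma 1, some such point $z^*=\sum_i p_ia_i$, with $p$ a probability vector, is excluded by no cut. The penalty is nonnegative and vanishes at $z^*$. Hence $z^*$ is the unique minimizer of $\sum_ip_iq_{1,i}$, and so it is Pareto optimal. It lies in the interior of $\Omega$. For differentiable cuts, the gradient of this convex combination therefore vanishes at $z^*$. ∎

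### 3) Proof of Theorem 1

For the upper bound, use (3) with $T$ consisting of one largest upper level, or (4) with $T=\emptyset$. By Proposition 1, these give $O(N^{k-d}U^{m-1})$ and $O(N^k)$ decomposable cuts.

For the lower bound, at least one cut is always needed, because $S_{\rho+\delta}\ne\Omega$. We may therefore assume $\delta\le1/2$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\|\zeta\|\le1/4$ and has compact support in $\|\zeta\|<1/2$. Extend $\chi(\zeta)\nu(\zeta,\xi)$ by zero. Let $C_0\ge1$ bound the first two $\zeta$-derivatives of $\chi$ and of $\chi\nu$, uniformly in $\|\xi\|\le1/2$.

**Case 1: $\rho<4\delta$.** Here $U\asymp1$, so we must show $\mathcal K_1\gtrsim N^{k-d}$. Put

$$\gamma=2C_0\sqrt\delta,\qquad \varphi(x)=2\delta\,\chi(\sigma(x)/\gamma)\,e_1,$$

where $e_1$ is the first coordinate vector. This map satisfies Assumption 1.

For $x\in\ker\sigma$, take $y(x)=-\rho e_1$. Then $\|y(x)-\varphi(x)\|=\rho+2\delta$. Condition (11) holds because $\varphi(x'')=0$ whenever $\|\sigma(x'')\|\ge\gamma$. Since $\dim\ker\sigma=k-d$, Lemma 1 gives the claim.

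**Case 2: $\rho\ge4\delta$.** Here $U\asymp\sqrt{\rho/\delta}$. Put

$$a=\frac\rho2,\qquad b=\frac\rho2+2\delta\le\rho,\qquad \ell=C_0\sqrt\rho,\qquad \eta=\sqrt{\frac{20\delta}\rho},\qquad \theta=\frac1{16C_0\sqrt s}.$$

We choose a set of centers $\mathcal C\subseteq\mathbb R^d$ and a label $\xi_c\in\mathbb R^{d'}$ for each center.

- If $d'=0$, take $\mathcal C=\{0\}$.
- If $d'>0$, take $\ell$-separated centers in the ball of radius $\theta$, with distinct $\eta$-separated labels in the ball of radius $1/2$. This is possible with

$$|\mathcal C|\gtrsim\min\{\rho^{-d/2},\,U^{d'}\}. \tag{13}$$

Write $\zeta_c(x)=(\sigma(x)-c)/\ell$, and define

$$\varphi(x)=a\sum_{c\in\mathcal C}\chi(\zeta_c(x))\,P\nu(\zeta_c(x),\xi_c).$$

The summands have disjoint supports. Since $a$, $aC_0/\ell$ and $aC_0/\ell^2$ are all at most $1$, Assumption 1 holds.

*Test points.* Let $Z$ be the set of $x\in W$ with $\|x\|\le1/2$ and $\|\zeta_c(x)\|\le\theta$ for some center $c$, which is then unique. For such $x$, put $\nu=\nu(\zeta_c(x),\xi_c)$ and $y(x)=-bP\nu$. Then $\chi(\zeta_c(x))=1$ and $\|P\nu\|=1$. Hence

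$$\|y(x)-\varphi(x)\|=a+b=\rho+2\delta .$$

*Condition (11).* Let $\gamma=\eta\ell=C_0\sqrt{20\delta}$, and suppose that $\|\sigma(x'')-\sigma(x)\|\ge\gamma$. If $\varphi(x'')=0$, its distance from $y(x)$ is $b\le\rho$.

Otherwise $\varphi(x'')=\lambda aP\nu'$, where $\lambda\in[0,1]$ and $\nu'=\nu(\zeta_{c'}(x''),\xi_{c'})$ for some center $c'$. We have $\|\nu-\nu'\|\ge\eta$. This follows from the $\zeta$-coordinates if $c'=c$, and from the labels if $c'\ne c$. By (12) and $4\delta\le\rho$,

$$\|b\nu+a\nu'\|^2\le\rho^2+5\rho\delta-\frac{\rho^2\eta^2}4=\rho^2 .$$

Convexity in $\lambda$ now gives

$$\|y(x)-\varphi(x'')\|\le\|b\nu+\lambda a\nu'\|\le\max\{b,\|b\nu+a\nu'\|\}\le\rho .$$

*Counting.* Consider a point of $\sigma(W)$ within $\theta\ell$ of a center. Its norm is at most $\theta(1+\ell)\le1/(8\sqrt s)$. It therefore has a preimage of norm at most $1/4$, supported on a largest upper block. Its fiber in $Z$ then contains a $(k-d)$-dimensional ball of radius $1/4$.

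Since $\dim\sigma(W)=d_*$, the $\omega$-dimensional volume of $Z$ is $\gtrsim|\mathcal C|\ell^{d_*}$. A maximal $4\sqrt s\,\gamma$-separated subset $F\subseteq Z$ thus satisfies

$$|F|\gtrsim|\mathcal C|\,\ell^{d_*}N^{\omega}\asymp|\mathcal C|\,N^{k-d}U^{d_*}.$$

If $d'=0$, this is $N^{k-d}U^{m-1}$. If $d'>0$, then $d_*=d$, and (13) gives $|F|\gtrsim N^{k-d}\min\{N^d,U^{m-1}\}$. Lemma 1 completes the proof. ∎

## Appendix C. Detailed Proofs for Theorem 2

Write $v=y-\varphi(x)$ and $J=[-D\varphi(x),\,I]$, so that $\nabla g=2J^\top v$. On $\Omega$ we have $\|v\|\le5$ and $\|J\|\le\sqrt2$, and $J$ is $1$-Lipschitz. Hence $\nabla g$ is Lipschitz with constant $2(2+5)=14$.

Let the subscript $0$ denote values at $z_0$. Then

$$g(z)-g(z_0)-\nabla g(z_0)^\top(z-z_0)=\|v-v_0\|^2+2v_0^\top\big(v-v_0-J_0(z-z_0)\big).$$

The last term is at least $-5\|x-x_0\|^2$. Together with $L$-smoothness and $L\ge14$, this shows that the cut (2) satisfies

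$$g(z)-\rho^2-L\|z-z_0\|^2\ \le\ h(z)\ \le\ g(z)-\rho^2-\|v-v_0\|^2-\|x-x_0\|^2. \tag{14}$$

Put $\eta=\sqrt{\delta(\rho+\delta)}$. The claimed count is $\eta^{-k}U^{m-1}$, and $(\rho+\delta)/\eta=U$.

**Lower bound.** All points with $x\in X$ and $\|v\|=\rho+2\delta$ lie in $\Omega$ and must be excluded. At these points $g-\rho^2=4\eta^2$. By (14), one cut excludes only points whose coordinates $(x,v)$ are within $2\eta$ of $(x_0,v_0)$. They form a fraction $O(\eta^kU^{-(m-1)})$ of the product of $X$ and the sphere. This gives the lower bound.

**Upper bound.** For $\lambda=2^i\delta\le5$ with $i\ge0$, consider the part of $\Omega$ where $\rho+\lambda<\|v\|\le\rho+2\lambda$. On it,

$$g-\rho^2>\eta_i^2,\qquad\text{where }\eta_i=\sqrt{\lambda(\rho+\lambda)}.$$

By (14), the cuts generated at an $(\eta_i/\sqrt L)$-net of this part exclude all of it.

We have $\lambda\le\eta_i\le\rho+\lambda\le6$, and the map $z\mapsto(x,v)$ is bi-Lipschitz with constant $2$. So there is such a net of size

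$$O\Big(\eta_i^{-k}\big((\rho+\lambda)/\eta_i\big)^{m-1}\Big)=O\big(2^{-ik/2}\eta^{-k}U^{m-1}\big).$$

These parts cover $\Omega\setminus S_{\rho+\delta}$. Summing over $i$ finishes the proof. ∎

## Appendix D. Detailed Proofs for Theorems 3 and 4

### 1) A random set

Let $G$ be a nonempty finite set with maps $\pi_1,\dots,\pi_J$ defined on it. Call $E\subseteq G$ a *threshold set* if

$$E=\Big\{i\in G:\sum_{a\le J}\psi_a(\pi_ai)>0\Big\}$$

for some real functions $\psi_a$.

**Lemma 2.** Let $\Lambda=J|G|(|G|+1)$. There is $B\subseteq G$ with $|B|\ge|G|/2$ such that every threshold set $E\subseteq B$ satisfies

$$|E|\le\log_2(4\Lambda)\sum_{a\le J}|\pi_aE| .$$

*Proof:* We count the threshold sets with $\sum_a|\pi_aE|=p\ge1$. Their images $P_a=\pi_aE$ can be chosen in at most $(J|G|)^p$ ways.

Given the images, consider the points $i$ with $\pi_ai\in P_a$ for all $a$. Each has an incidence vector in $\mathbb R^p$, and $E$ is cut out from these points by an open half-space through the origin.

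Such half-spaces have VC dimension at most $p$. Sauer's lemma [20] implies that a family of VC dimension at most $p$ on at most $|G|$ points has at most $(|G|+1)^p$ members. So there are at most $\Lambda^p$ sets $E$ for this $p$.

A uniformly random $B$ contains a given $E$ with probability $2^{-|E|}$. The probability that it contains a threshold set violating the bound is therefore at most $\sum_{p\ge1}4^{-p}=1/3$. Also $|B|\ge|G|/2$ with probability at least $1/2$, so a suitable $B$ exists. ∎

We now turn subsets of a grid into smooth functions. Let

$$\alpha=C_1\sqrt\delta,\qquad H=\lfloor1/(\sqrt k\,\alpha)\rfloor,\qquad G=\{0,\dots,H-1\}^k .$$

The cubes $\alpha(i+[0,1]^k)$, $i\in G$, tile a cube inside $X$. Call $\alpha(i+[\frac14,\frac34]^k)$ the *core* of cube $i$.

Fix a smooth $\chi_0:\mathbb R^k\to[0,1]$, supported in $(0,1)^k$ and equal to $1$ on $[\frac14,\frac34]^k$. For $B\subseteq G$, put

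$$\beta_B(x)=8\delta\sum_{i\in G\setminus B}\chi_0(x/\alpha-i).$$

Thus $0\le\beta_B\le8\delta$. The function equals $0$ on cores indexed by $B$, and $8\delta$ on the other cores.

Choose $C_1$ large and then $\delta_0$ small. For $\delta\le\delta_0$, the function $\beta_B$ and its first two derivatives are then bounded by $1/2$, and $H\asymp N$.

### 2) Proof of Theorem 4

The upper bounds follow from Proposition 1. Use (3) with the $t$ largest upper levels, or (4) with the $t-1$ largest.

For the lower bound, take $\varphi=\beta_Be_1$ and fix $y=(\rho+8\delta)e_1$. Let $x$ be the center of cube $i$. Then $(x,y)$ lies outside $S_{\rho+\delta}$ if $i\in B$, and in $S_\rho$ otherwise.

Choose $B$ by Lemma 2, for the projections of $G$ onto all sets of $t$ upper blocks. Each projection takes at most $H^{k-\kappa_t}$ values. Since $y$ is fixed, the centers excluded by a valid cut of order $t$ form a threshold subset of $B$. There are thus $O(H^{k-\kappa_t}\log(1/\delta))$ of them. All $|B|\ge H^k/2$ centers indexed by $B$ must be excluded, which proves the bound.

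For the last statement, let $B$ range over all $2^{|G|}$ subsets. A $\delta$-accurate relaxation determines $B$. There are at most $2^{bK}$ sequences of $K$ cuts, and shorter sequences can be padded by repetition. If $K$ cuts always suffice, then $bK\ge|G|\asymp N^k$. ∎

### 3) Proof of Theorem 3

The proof has two main steps. An exchange argument shows that the set excluded by one cut has small projections. Lemma 2 then turns small projections into small volume.

**The instance.** For $r\in[s]$, put $m_r=\min\{d_r,m\}$. Also put $d_0=m_0=\min\{d,m\}$. Let $A_rx_r\in\mathbb R^m$ consist of the first $m_r$ coordinates of $x_r/(2\sqrt s)$, padded with zeros, and let $Ax=\sum_{r\le s}A_rx_r$. Then $\|A\|\le1/2$, and we identify the range of $A$ with $\mathbb R^{m_0}$.

Choose $B$ by Lemma 2, for the block projections $\pi_1,\dots,\pi_s$ together with the map $\pi_0i=Ai$. The response

$$\varphi(x)=Ax+\beta_B(x)e_1$$

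satisfies Assumption 1.

In this proof we use the volume-preserving coordinates $(x,v)$, where $v=y-Ax$. Define

$$\Gamma=\{v\in\mathbb R^m:\ \rho+\delta<\|v\|\le\rho+2\delta,\ v_1\ge\rho/2\}.$$

Then $\operatorname{vol}\Gamma\asymp\delta\rho^{m-1}$.

Let $\mathcal R$ be the set of $(x,v)$ with $v\in\Gamma$ and $x$ in a core indexed by $B$. It lies in $S_{\rho+2\delta}\setminus S_{\rho+\delta}$. Both sets have volume $\asymp\operatorname{vol}\Gamma$.

If instead $v\in\Gamma$ and $x$ lies in a core not indexed by $B$, the point is in $S_\rho$. Indeed, $\rho\ge20\delta$ gives

$$\|v-8\delta e_1\|^2\le(\rho+2\delta)^2-8\rho\delta+64\delta^2\le\rho^2 .$$

Fix a valid decomposable cut. Let $E$ be the set of excluded points with $v\in\Gamma$ and $x$ in any core. By validity, $E\subseteq\mathcal R$. Define

$$E_r=\{(x_r,v):(x,v)\in E\}\quad(r\in[s]),\qquad E_0=\{(Ax,v):(x,v)\in E\}.$$

Each $E_r\subseteq\mathbb R^{d_r}\times\mathbb R^m$ is a continuous image of a Borel set, hence Lebesgue measurable.

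**Step 1: small projections.** We claim that

$$\operatorname{vol}E_r\lesssim U^{-(m_r-1)}\operatorname{vol}\Gamma\qquad(0\le r\le s). \tag{15}$$

Let $r\ge1$, and suppose that $(x,v),(x',v')\in E$ satisfy

$$A_rx_r+v/2=A_rx_r'+v'/2. \tag{16}$$

Exchange block $r$, keeping $y$ and $y'$ fixed. Both resulting points have $v$-coordinate $(v+v')/2$. By (10), they are not both in $S_\rho$. Since $0\le\beta_B\le8\delta$, it follows that $\|(v+v')/2\|>\rho-8\delta$. The parallelogram law gives

$$\|v-v'\|^2\le4(\rho+2\delta)^2-4(\rho-8\delta)^2\le80\rho\delta. \tag{17}$$

For $r=0$, replace $A_rx_r$ and $A_rx_r'$ in (16) by $Ax$ and $Ax'$, and exchange all upper blocks. The same argument gives (17).

Now shear $E_r$ by adding $\sqrt s\,(v_1,\dots,v_{m_r})$ to the first $m_r$ coordinates of its first component. For $r=0$, use the factor $1/2$ in place of $\sqrt s$. The shear preserves volume.

Fix the sheared first component and $v_{m_r+1},\dots,v_m$. Any two points of the resulting section satisfy (16), so the section has diameter at most $\sqrt{80\rho\delta}$. When $v_2,\dots,v_m$ are all fixed, membership in $\Gamma$ confines $v_1$ to an interval of length at most $3\delta$. The section therefore has $m_r$-dimensional volume $O(\delta(\rho\delta)^{(m_r-1)/2})$.

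The fixed variables range over a set of volume $O(\rho^{m-m_r})$. Fubini's theorem gives (15), since $U\asymp\sqrt{\rho/\delta}$.

**Step 2: small volume.** For a shift $\vartheta\in[\alpha/4,3\alpha/4]^k$ and $v\in\Gamma$, put

$$E(\vartheta,v)=\{i\in G:(\vartheta+\alpha i,v)\in E\}.$$

On this grid, $y=A\vartheta+\alpha Ai+v$ depends on $i$ only through $\pi_0i$. Hence $E(\vartheta,v)$ is a threshold subset of $B$, and Lemma 2 gives

$$|E(\vartheta,v)|\lesssim\log(1/\delta)\sum_{r=0}^s|\pi_rE(\vartheta,v)|. \tag{18}$$

Integrate (18) over $\vartheta$ and $v$. The left side gives $\operatorname{vol}E$.

For $r\ge1$, the $r$th summand is at most the number of $j\in\mathbb Z^{d_r}$ with $(\vartheta_r+\alpha j,v)\in E_r$. The integral of this number over $[0,\alpha)^k\times\Gamma$ is $\alpha^{k-d_r}\operatorname{vol}E_r$.

For $r=0$, the summand is at most the number of $j\in\mathbb Z^{m_0}$ with $(A\vartheta+\alpha j/(2\sqrt s),v)\in E_0$. Integrate first over the first $m_0$ coordinates of a largest upper block of $\vartheta$. As they range over $[0,\alpha)^{m_0}$, the point $A\vartheta$ sweeps out one cell of the lattice $\frac{\alpha}{2\sqrt s}\mathbb Z^{m_0}$. The full integral is therefore $(2\sqrt s)^{m_0}\alpha^{k-d_0}\operatorname{vol}E_0$.

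Combining these bounds with (15) and $\alpha\asymp1/N$ gives

$$\operatorname{vol}E\lesssim\log(1/\delta)\,\operatorname{vol}\Gamma\sum_{r=0}^sN^{-(k-d_r)}U^{-(m_r-1)} .$$

Every summand is $O(N^{-(k-d)}U^{-(m_0-1)})$. If $d_r\ge m_0$, this holds because $m_r=m_0$ and $d_r\le d$. If $d_r<m_0$, then $m_r=d_r$ and the summand equals

$$N^{-(k-m_0)}U^{-(m_0-1)}(U/N)^{m_0-d_r},$$

where $U\le\sqrt2N$ and $m_0\le d$.

So one valid decomposable cut excludes at most a fraction $O(\log(1/\delta)N^{-(k-d)}U^{-(m_0-1)})$ of $\mathcal R$. For small enough $c$, the cuts allowed in Theorem 3 leave at least half of $\mathcal R$, which is at least a fraction $c$ of $S_{\rho+2\delta}\setminus S_{\rho+\delta}$. ∎
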